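# Derivation of the mean field equations for a dense, noise-free balanced hypercolumn of integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field theory of a balanced hypercolumn replaces the input to each neuron by a Gaussian current whose covariance is set by the network's own spike trains. We prove this description for excitatory and inhibitory leaky integrate-and-fire neurons with a hard threshold, no noise, and frozen random synapses of size $N^{-1/2}$. We assume fixed connection probabilities with a positive semidefinite orientation profile common to both populations, the usual balance inequalities, independent random initial potentials and a finite time interval. Spikes act without delay and reset by subtraction. They are emitted one at a time, largest relative overshoot first, on a clock whose tick may be $N^{-c}$ for any $c>1$. As $N\to\infty$, the empirical law of inputs and spike trains, jointly over finitely many trials on one network, approaches the set of solutions of the mean field equations. No bound on the synaptic strength is needed. For a positive definite profile and a constant stimulus, the rates converge to a contrast-invariant tuning curve. Under two further nondegeneracy conditions, the net mean input to active columns is of order one at most times, and the input contains white noise with an explicit tuning. We do not prove that the limiting correlation functions are unique.

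## 1. Introduction

A cortical neuron sums thousands of inputs and still fires irregularly. The standard explanation is that large excitatory and inhibitory currents cancel, so that fluctuations generated by the network drive the firing [2, 3]. These fluctuations inherit the temporal correlations of the spike trains. Rates and correlations must therefore be determined together, as in the theory of Hertz *et al.* [4], which builds on work of Fulvi Mari [5]. Lerchner *et al.* [1] formulated such a theory for an orientation hypercolumn and used it to predict tuning curves, Fano factors and the tuning of the input noise.

The network of [1] has no source of noise. Its input is declared Gaussian by the central limit theorem, although the spike trains being summed depend on the synapses that weight them. This dependence is hard to remove by perturbation. The threshold is discontinuous, the graph is dense, and in similar networks a single altered spike rapidly changes the whole trajectory [6]. In addition, the mean currents diverge with $N$, and their cancellation has to be proved.

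Existing rigorous results concern other regimes. Frozen couplings of size $N^{-1/2}$ have been treated for diffusions with regular interactions and no divergent mean [7, 8, 9]. Hard thresholds have been treated with weak coupling, together with external noise [10] or fixed delays [11]. MacLaurin and Vilanova [12] derive a locally stable balanced state for all-to-all networks with independent Poisson noise at each synapse. Quiñinao and Touboul [13] state the emergence of balance as a general conjecture and prove a version for a one-dimensional model.

Here we derive the self-consistent equations from the deterministic network, with dense connectivity and the firing convention of Section 2. The main idea is to condition on the entire spike record. Given the record, the incoming synapses of different neurons are exactly independent, and each neuron has disclosed little about its own. This makes the inputs Gaussian across the population, however sensitive the trajectory is. It also gives the bounds needed to establish balance by a Lyapunov argument.

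## 2. Model and Methods

There is an excitatory population $a=1$ and an inhibitory population $a=2$, of sizes $N_1$ and $N_2$. Each is divided equally among $n$ columns $\theta$. We call $g=(a,\theta)$ a *group*, and let $N=N_1+N_2\to\infty$ with $n$ and $N_1/N_2$ fixed.

For $i\in(a,\theta)$ and $j\in(b,\theta')$, independently for all ordered pairs including $i=j$,

$$J_{ij}=J_{ab}/\sqrt{K_b}\quad\text{with probability } pW(\theta,\theta'),\qquad K_b=pN_b,$$

and $J_{ij}=0$ otherwise. Here $p>0$ is fixed, $W$ is symmetric and positive semidefinite, and $0<pW<1$ entrywise. The choice in [1] is $W=1+\gamma\cos2(\theta-\theta')$. We write $G=W/n$.

The membrane time constant and the threshold are 1. With $S_j$ the spike train of neuron $j$,

$$\dot u_i=-u_i+\sqrt K\,I_a f(\theta,t)+\sum_jJ_{ij}S_j(t)-S_i(t),\qquad 0\le t\le T. \tag{1}$$

The last term is the reset, $K$ is a fixed multiple of $N$, and the stimulus $f\ge0$ is bounded and measurable. We assume $I_1,I_2,J_{21}>0$, $J_{11}\ge0$, $J_{12},J_{22}<0$ and the balance inequalities [2]

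$$I_1/I_2>J_{12}/J_{22}>J_{11}/J_{21}. \tag{2}$$

For the parameters of [1] these read $3/2>1>1/2$, at every overall synaptic strength.

Instantaneous synapses require a rule for simultaneous threshold crossings, and the order of events can matter [11]. We allow one spike per time step, a device used in spike-coding networks [14]. At each tick $t=h,2h,\dots$, neuron $i$ has the integer *score*

$$\big\lfloor (u_i(t-)-1)/(I_ah)\big\rfloor .$$

If the largest score is nonnegative, the neuron holding it fires, with ties going to the lowest index. Otherwise the tick is *idle*. We assume

$$Nh\to0,\qquad \log(1/h)=N^{o(1)}. \tag{3}$$

The same network is run for a fixed number $L$ of trials, possibly with different stimuli. All initial potentials are independent of each other and of the synapses. Their common law $\lambda$ on $(-\infty,1]$ has no atoms, has a finite mean, and contains 1 in its support. We omit the trial index $l$ when only one trial is involved.

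Define

$$Y_i(t)=\sum_{\text{spikes } s\le t\text{ of } i}e^{s},\qquad X_i(t)=\sum_j(J_{ij}-\mathbb EJ_{ij})Y_j(t),\qquad H(\theta,t)=\int_0^te^sf(\theta,s)\,ds .$$

Let $\hat J_{ab}=J_{ab}\sqrt{K_b/K}$, $\rho=-\hat J^{-1}I$ and $\alpha_a=\hat J_{a1}\rho_1/I_a$. By (2), $\rho_1,\rho_2>0$ and $\alpha_2>\alpha_1\ge0$. Let $y_a(\theta,t)$ be the average of $Y_i(t)/\rho_a$ over the group $(a,\theta)$. Regarding functions of $\theta$ as vectors, put

$$z=y_1-y_2,\qquad x=H-Gy_2 .$$

Since $\hat J_{a2}\rho_2/I_a=-(1+\alpha_a)$, integration of (1) gives

$$e^tu_i(t)=u_i(0)+M_g(t)+X_i(t)-Y_i(t),\qquad M_{a\theta}=\sqrt K\,I_a\,(x+\alpha_aGz)(\theta). \tag{4}$$

Thus $M_g$ is the integrated mean input, and $X_i$ is the integrated deviation from it.

### Mean field theory

For an upper semicontinuous function $F:[0,T]\to[-\infty,\infty)$, define spike times recursively by

$$t_k(F)=\inf\Big\{t\in[0,T]:F(t)\ge\sum_{j<k}e^{t_j(F)}\Big\},\qquad\inf\emptyset=\infty .$$

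For $F(t)=u-e^t+m(t)+X(t)$, these are the spikes of a single leaky integrate-and-fire neuron with initial potential $u$ and integrated input $m+X$. By induction on $k$, raising $F$ can only advance each $t_k$.

A *mean field solution* specifies, for each group, a law $P_g$ of initial potentials $u^l$, inputs $X^l$ and spike times $(t^l_k)_k$, for $l\le L$. It also specifies deterministic upper semicontinuous functions $m_g^l:[0,T]\to[-\infty,\infty)$ with $m_g^l(0)=0$. With $Y^l$ formed from the spike times as above, we require conditions (A), (B) and (C).

**(A)** The $u^l$ are independent with law $\lambda$. They are independent of $(X^l)_l$, which is a continuous centred Gaussian process with

$$E_g\,X^l(s)X^{l'}(t)=\sum_{g'}\kappa_{gg'}\,E_{g'}\,Y^l(s)Y^{l'}(t),\qquad \kappa_{a\theta,b\theta'}=\frac{J_{ab}^2}{n}W(\theta,\theta')\big(1-pW(\theta,\theta')\big). \tag{5}$$

**(B)** In each trial, $t_k=t_k(F)$ almost surely, where $F=u-e^t+m_g+X$.

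Equation (5) is the time-dependent form of the self-consistency condition in [1]. It contains both the static and the dynamic fluctuations. The factor $1-pW$ replaces the factor $1-p$ used there.

### The balance condition

The mean inputs $m_g$ are constrained through the firing that they produce.

**(C)** In each trial, the functions $y_a(\theta,t)=E_{a\theta}Y(t)/\rho_a$ are Lipschitz, vanish at $t=0$, and satisfy

$$Gy_1=Gy_2,\qquad x=H-Gy_2\le0,\qquad \int_0^Tx\cdot dy_a=0\quad(a=1,2). \tag{6}$$

In words, the input of order $\sqrt K$ cancels in each column that fires and is nonpositive in the others.

**Lemma 1.** *Condition (C) determines $Gy_a$ uniquely. If $f$ is constant in time, then $Gy_a=(e^t-1)G\nu$, where $\nu$ is any solution of*

$$\nu\ge0,\qquad \sigma:=G\nu-f\ge0,\qquad \nu\cdot\sigma=0. \tag{7}$$

*Such a solution exists, and it is unique if $W$ is positive definite.*

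*Proof.* We use the standard argument for reflection problems. If $(y,x)$ and $(y',x')$ are the pairs $(y_2,x)$ of two solutions, then almost everywhere

$$\tfrac12\tfrac{d}{dt}(y-y')\cdot G(y-y')=x'\cdot\dot y+x\cdot\dot y'\le0 .$$

Hence $Gy=Gy'$. Conditions (7) characterize the minimizers of $\frac12\nu\cdot G\nu-f\cdot\nu$ over $\nu\ge0$. A minimizer exists because $G$ has positive entries, and it is unique if $G$ is positive definite. Finally, $y_a=(e^t-1)\nu$ satisfies (6). ∎

## 3. Conditioning procedure

For $v\in\mathbb R^N$ write $\|v\|_q=(N^{-1}\sum_i|v_i|^q)^{1/q}$. Constants $C$ and $c>0$ may depend on the fixed parameters and on $q$, but not on $N$.

Fix an even $q\ge4$. For now, stop each trial as soon as $\|Y(t)\|_q>\log N$. The *record* $\mathcal R$ lists, for every spike, the trial, the tick, the neuron and its score.

Let $\omega_i$ consist of the initial potentials of neuron $i$ and the indicators of its incoming connections. The $\omega_i$ are independent, with a common law $\mu_g$ within each group.

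Given a proposed record, the scores of neuron $i$ can be computed from that record and $\omega_i$ alone. Let $\Omega_i(\mathcal R)$ be the set of $\omega_i$ for which these scores

- are negative at idle ticks,
- equal the recorded scores at the spikes of $i$, and
- lose to the recorded neuron and score at all other spikes.

By induction over ticks, the record equals $\mathcal R$ exactly when $\omega_i\in\Omega_i(\mathcal R)$ for every $i$. This is the rectangle property of communication protocols [15].

It follows that, given $\mathcal R$, the $\omega_i$ are independent with laws $\tilde\mu_i=\mu_g(\,\cdot\mid\Omega_i(\mathcal R))$. Let $\bar\mu_g$ be the average of $\tilde\mu_i$ over $i\in g$. Let $\mathcal P$ be the space of polynomials of degree at most $q$ in the connection indicators and the bounded variables $\exp u^l(0)$.

**Lemma 2.** *With probability tending to one, every group satisfies $\bar\mu_g(|u^l(0)|)\le C$ for all $l$, and*

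$$|\bar\mu_g(\varphi)-\mu_g(\varphi)|\le N^{-1/4}\mu_g(\varphi^2)^{1/2}\qquad\text{for all }\varphi\in\mathcal P. \tag{8}$$

Since (8) holds for all $\varphi$ at once, the coefficients of $\varphi$ may depend on the record.

*Proof.* We first bound $b_i=-\log\mu_g(\Omega_i(\mathcal R))$. Potentials never exceed $C/h$, so an entry of the record naming $i$ has at most $\Lambda=Ch^{-3}$ possible values.

Fix all $\omega_j$ with $j\ne i$. The entries naming $i$ then determine the entire record, because at any other tick the outcome is decided by the other neurons. So at most $\Lambda^k$ records with $k$ spikes of $i$ can occur. Each has conditional probability $e^{-b_i}$. If $n_i$ is the number of spikes of $i$, this gives

$$\mathbb E\big[e^{b_i}(2\Lambda)^{-n_i}\big]\le\sum_{k\ge0}2^{-k}=2 .$$

Thus $(b_i-n_i\log2\Lambda)_+$ has bounded moments. The stopping rule gives $\|(n_i)\|_q\le C\log N$. By (3),

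$$N^{-1}\sum_i\mathbb E(2+b_i)^q=N^{o(1)}. \tag{9}$$

Next we use hypercontractivity [16, Section 10.3]. Consider independent two-valued variables whose probabilities are bounded away from zero. For $r\ge2$, the $L^r$ norm of a polynomial of degree at most $q$ in them is at most $Cr^{q/2}$ times its $L^2$ norm. This extends to $\mathcal P$ by expansion in the finitely many bounded orthonormal polynomials of the variables $\exp u^l(0)$. Taking $r=2+b_i$ gives the level-$q$ inequality

$$|\tilde\mu_i(\varphi)|\le e^{b_i/r}\mu_g(|\varphi|^r)^{1/r}\le C(2+b_i)^{q/2}\mu_g(\varphi^2)^{1/2}. \tag{10}$$

Let $(\varphi_k)$ be an orthonormal basis of the mean-zero elements of $\mathcal P$ in $L^2(\mu_g)$, and put $v_i=(\tilde\mu_i(\varphi_k))_k$. By (10), its Euclidean norm satisfies $|v_i|^2\le C(2+b_i)^q$.

For distinct $i,j\in g$, the variables $\omega_i$ and $\omega_j$ are independent both with and without conditioning on $\mathcal R$. Therefore

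$$\mathbb E\,v_i\cdot v_j=\sum_k\mathbb E\,\varphi_k(\omega_i)\varphi_k(\omega_j)=0 .$$

By (9), the group average $\bar v$ of the $v_i$ satisfies $\mathbb E|\bar v|^2\le N^{-1+o(1)}$. Markov's inequality gives (8).

Finally, $\bar\mu_g(|u^l(0)|)$ is the conditional expectation of an average that converges in $L^1$ to $\int|u|\,d\lambda$. ∎

We now use Lemma 2 to control the mean input. At a tick $t$, let $w(t)$ be $e^th$ times the recorded score, with $w(t)=0$ if the tick is idle. Put

$$m_g^N(t)=M_g(t-)-I_aw(t),\qquad F_i^N(t)=u_i(0)-e^t+m_g^N(t)+X_i(t-).$$

The function $m_g^N$ is determined by the record. By (4) and the firing rule,

$$F_i^N(t)\le Y_i(t-)+Ch\quad\text{at every tick},\qquad F_i^N(t)\ge Y_i(t-)\quad\text{when } i\text{ fires}. \tag{11}$$

**Lemma 3.** *Let $\beta_N=N^{-1/4}+Nh$. For large $N$, if the record satisfies the conclusions of Lemma 2, then no trial is stopped. In each trial, for all $s\le t$,*

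$$\bar\mu_g\Big(\sup_{s\le r\le t}|X(r)-X(s)|^q\Big)\le C\|Y(t)-Y(s)\|_2^q, \tag{12}$$

$$\|Y(T)\|_q\le C,\qquad m_g^N\le C,\qquad \|Y(t)-Y(s)\|_1\le C(t-s+\beta_N), \tag{13}$$

$$|Gz|\le C\beta_N,\qquad x\le C\beta_N,\qquad x(\theta,t)\ge-C\beta_N\ \text{ if column }\theta\text{ fires at } t. \tag{14}$$

*Proof.* Fix the record, and work up to the end $T'$ of one trial.

*Fluctuations.* Under $\mu_g$, the increment $X(t)-X(s)$ is a sum of independent centred terms bounded by $CN^{-1/2}(Y_j(t)-Y_j(s))$. By Hoeffding's inequality, its $L^{2q}$ norm is at most $C\|Y(t)-Y(s)\|_2$. Applying (8) to its $q$th power gives (12) without the supremum.

Móricz's inequality [17] states that if the $q$th moments of the increments of a finite sequence are bounded by $\Gamma(s,t)^\alpha$, with $\Gamma$ superadditive and $\alpha>1$, then the maximal increments obey the same bound up to a factor $C(q,\alpha)$. Here $\Gamma(s,t)=\|Y(t)-Y(s)\|_2^2$ is superadditive because each $Y_j$ is nondecreasing. This proves (12).

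*Spike counts.* Put $B=1+\|Y(T')\|_2$ and $\chi_i=\tilde\mu_i(\sup|X|)$. By (12), $\|\chi\|_q\le CB$, and hence $\max_i\chi_i\le CBN^{1/4}$. Integrate (11) against $\tilde\mu_i$, and average the first inequality over the group. This gives

$$m_g^N(t)\le CB\quad\text{at every tick},\qquad m_g^N(t)\ge Y_i(t-)-\chi_i\quad\text{when } i\in g\text{ fires}. \tag{15}$$

At the last spike of $i$ we obtain $Y_i(T')\le CB+\chi_i$, so $\|Y(T')\|_q\le CB$. Hölder's inequality $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}$ now gives

$$B\le C(1+\|Y(T')\|_1). \tag{16}$$

*Balance.* By (4),

$$\sqrt K(\alpha_2-\alpha_1)(Gz)(\theta,t-)=m^N_{2\theta}(t)/I_2-m^N_{1\theta}(t)/I_1 .$$

A spike of an excitatory neuron $i$ raises $z(\theta)$ by at most $C/N$. By (15), the right side is then at most $C(B+\chi_i)$. A spike of an inhibitory neuron $i$ lowers $z(\theta)$ by at most $C/N$, and the right side is then at least $-C(B+\chi_i)$.

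In either case, $z\cdot Gz$ increases by at most $CN^{-3/2}(B+\chi_i)$. Neuron $i$ fires at most $Y_i(T')$ times. Summing over spikes gives $z\cdot Gz\le CB^2N^{-1/2}$, and therefore

$$|Gz|\le CBN^{-1/4}.$$

By (4), (15) and $w\ge0$, we have $x(\theta,t)\ge-CBN^{-1/4}$ whenever column $\theta$ fires. Likewise, $x\le CBN^{-1/4}$ at idle ticks.

Apply the first of these bounds at the last spike of the trial. Since $G$ has positive entries, it gives $\|Y(T')\|_1\le C+CBN^{-1/4}$. Together with (16), this implies $B\le C$. Thus $\|Y(T')\|_q\le C$, and the trial is not stopped.

There are at most $CN$ spikes, so every time follows an idle tick, or time 0, by at most $CNh$. Since $x$ increases at a bounded rate, (14) follows.

If the last spike in $(s,t]$ occurs at time $t'$ in column $\theta$, then

$$G\big(y_2(t)-y_2(s)\big)(\theta)=H(\theta,t')-H(\theta,s)-x(\theta,t')+x(\theta,s)\le C(t-s+\beta_N).$$

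The same bound holds for $y_1$ by (14). Positivity of the entries of $G$ gives the last part of (13). ∎

## 4. Results

We first derive the mean field equations, and then turn to the firing rates and the input current.

### 4.1. Joint statistics of inputs and spikes

Let $\hat P_g$ be the empirical law, over $i\in g$, of the initial potentials, the paths $X_i$ and the spike times in all trials. Paths carry the Skorokhod topology. Sequences of spike times carry the product topology of $([0,T]\cup\{\infty\})^{\mathbb N}$, with $\infty$ isolated. We metrize weak convergence by

$$d(P,P')=\sum_g\sum_k2^{-k}|P_g(\phi_k)-P'_g(\phi_k)|,$$

where $(\phi_k)$ is a convergence-determining sequence of continuous functions bounded by 1.

**Theorem 1.** *Under the assumptions of Section 2, mean field solutions exist, and the distance from $(\hat P_g)_g$ to the set of their laws tends to zero in probability. For each $q$, the $q$th empirical moments of the spike counts are bounded by a constant with probability tending to one.*

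*Proof.* Choose $q_N\to\infty$ so slowly that, with probability tending to one, the conclusions of Lemmas 2 and 3 hold for all even $q$ with $4\le q\le q_N$. Call such records *good*. They are complete records, since no trial is stopped.

Put $\bar P_g=\mathbb E[\hat P_g\mid\mathcal R]$. Conditional independence gives $\mathbb E\,d(\hat P,\bar P)\le CN^{-1/2}$. It therefore suffices to show that every sequence of good records, with $N\to\infty$, has a subsequence along which $\bar P$ converges to a solution.

*Compactness.* By (12), (13) and Hölder's inequality,

$$\bar\mu_g\Big(\sup_{s\le r\le t}|X(r)-X(s)|^4\Big)\le C(t-s+\beta_N)^{4/3}.$$

Summation over a fine partition shows that the laws of $X$ are tight, with continuous limits. The other coordinates are also tight. Pass to a subsequence along which $\bar P_g\to P_g$ and, using (13), the $y_a$ converge uniformly to Lipschitz functions.

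By Skorokhod's representation we may assume that, almost surely, $u^N\to u$, $X^N\to X$ uniformly, and $t_k^N\to t_k^*$ for every $k$. By (13) and Fatou's lemma, the limit has finitely many spikes and almost surely none at a given time. Hence $Y^N(t)\to Y(t)$ almost surely for each $t$, and all moments converge. Condition (C) now follows from (14).

*Condition (A).* A linear combination $Z=\sum_rc_rX^{l_r}(s_r)$ has the form

$$Z=\sum_j(J_{ij}-\mathbb EJ_{ij})v_j,\qquad v_j=\sum_rc_rY_j^{l_r}(s_r).$$

Under $\mu_g$ it is independent of the initial potentials. Its variance is $\sum_{g'}\kappa_{gg'}|g'|^{-1}\sum_{j\in g'}v_j^2$, which converges to the value prescribed by (5).

Since $\|v\|_4\le C$, Lyapunov's central limit theorem applies under $\mu_g$, and Hoeffding's inequality gives convergence of all moments. By (8), the mixed moments of $Z$ and the variables $\exp u^l$ have the same limits under $\bar\mu_g$. These moments determine the joint law, which proves (A).

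*Condition (B).* We take limits of the mean input in the sense of hypographs, as Anulova did for boundaries in the inverse first-passage problem [18]. The sets

$$\{(t,r):t\text{ is a tick},\ r\le m_g^N(t)\}$$

are closed subsets of the compact space $[0,T]\times[-\infty,C]$. Along a further subsequence they converge in the Hausdorff sense. The limit is the region below an upper semicontinuous function $m=m_g$, and:

(i) $\limsup m_g^N(s_N)\le m(t)$ whenever ticks $s_N$ tend to $t$;

(ii) for each $t$ there are ticks $s_N\to t$ with $m_g^N(s_N)\to m(t)$.

Let $F=u-e^t+m+X$ and $\delta>0$. We show by induction that

$$t_k(F)\le t_k^*\le t_k(F-\delta). \tag{17}$$

If $t_k^*<\infty$, then (11) and (i) give

$$F(t_k^*)\ge\sum_{j<k}e^{t_j^*}\ge\sum_{j<k}e^{t_j(F)}.$$

This proves the first inequality. If $t=t_k(F-\delta)<\infty$, then $F(t)\ge\delta+\sum_{j<k}e^{t_j^*}$. At the ticks $s_N$ supplied by (ii), inequality (11) forces $Y^N(s_N-)>\sum_{j<k}e^{t_j^N}$ for large $N$. Hence $t_k^N<s_N$, which proves the second.

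For fixed $X$, the time $t_k(F)$ is monotone in $u$ and so has at most countably many discontinuities. By (A), $u$ is independent of $X$ and has no atoms. Letting $\delta\to0$ in (17) gives $t_k^*=t_k(F)$ almost surely.

Finally, $m_g^N(h)=O(\sqrt N h)$, so $m(0)\ge0$. A positive value would produce spikes at time 0 with positive probability, contrary to (C). Thus $m(0)=0$. ∎

### 4.2. Tuning of the firing rates

**Corollary.** *In each trial, $Gy_a$ converges in probability, uniformly in time, to the function determined by (6). If $W$ is positive definite and $f$ is constant in time, the mean rate of group $(a,\theta)$ on any fixed time interval converges in probability to $\rho_a\nu(\theta)$.*

*Proof.* In the proof of Theorem 1, every subsequential uniform limit of the $y_a$ satisfies (C). Apply Lemma 1. The mean spike count in $(s,t]$ is $\rho_a\int_s^te^{-r}\,dy_a(\theta,r)$. ∎

Multiplying $f$ by a contrast factor multiplies $\nu$ by the same factor. For positive definite $W$, the limiting gain is therefore linear and the tuning curve is contrast invariant.

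Now take $n\ge3$ equally spaced orientations, with

$$W_0=1+\gamma\cos2(\theta-\theta'),\qquad f=1+\epsilon\cos2(\theta-\theta_0),\qquad 0<\epsilon<\gamma\cos(\pi/n),$$

where $\gamma<1$. Write $G_0=W_0/n$. The point $(\epsilon/\gamma)e^{2i\theta_0}$ lies in the convex hull of the points $e^{2i\theta}$, so $G_0\nu^0=f$ has a solution $\nu^0\ge0$. By the Corollary, the zeroth and second Fourier amplitudes of the rates converge to $\rho_a$ and $2\epsilon\rho_a/\gamma$. These are the values given by the balance equations of [1]. Since $G_0$ has rank three, those equations leave the higher harmonics free.

The threshold-cosine shape assumed in [1] becomes exact if there is any excess of connections within a column. For $G=G_0+\eta\,\mathrm{Id}$ with $\eta>0$, conditions (7) read

$$\eta\nu=[f-G_0\nu]_+ ,$$

and $f-G_0\nu$ is a constant plus a second harmonic. Comparing $\nu$ with $\nu^0$ in the minimization of Lemma 1 gives $(\nu-\nu^0)\cdot G_0(\nu-\nu^0)\le\eta|\nu^0|^2$. Thus $G_0\nu\to f$ as $\eta\to0$. This is the discrete form of the equation that fixes the tuning width in [1].

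### 4.3. Mean and noise of the input current

Call a column *active* if $\nu(\theta)>0$.

**Theorem 2.** *Assume in addition that $W$ is positive definite and that all trials use the same constant stimulus $f>0$. Assume also that $\nu+\sigma>0$ in every column, and that $\lambda$ has support $(-\infty,1]$.*

*(a) In every mean field solution, $m_g$ is finite and continuous in the active columns.*

*(b) In every solution and every group, as $\delta\to0$,*

$$E_g\big(X(t+\delta)-X(t)\big)^2=e^{2t}V_g\,\delta+O(\delta^2),\qquad V_g=\sum_{b,\theta'}\kappa_{g,b\theta'}\,\rho_b\,\nu(\theta')>0. \tag{18}$$

*For distinct trials, the sum of $E_g[\Delta X^l\Delta X^{l'}]$ over a partition of $[0,T]$ tends to zero with the mesh.*

*(c) Theorem 1 remains true if $\int_0^T\min(1,|M_g-m_g|)\,dt$ is added to the distance, for every trial and every group in an active column.*

By (b), the deterministic network generates white noise of intensity $V_g$, and this component is uncorrelated between trials. In an active column $G\nu=f$, so

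$$V_{a\theta}=\Big(\sum_bJ_{ab}^2\rho_b\Big)f(\theta)\,(1-pW_\theta)$$

for some $W_\theta$ between the smallest and largest entries of $W$. In these columns the noise has the tuning of the external input, as predicted in [1], up to a relative correction of order $p$.

*Proof of (a).* The function $m=m_g$ is bounded above, and $Y(T)\le(\sup F)_++e^T$. Hence $Y(T)$ has all moments, in every group. By (C), Hölder's inequality and (5), $E(X(t)-X(s))^2\le C|t-s|^{2/3}$. Since $X$ is Gaussian, Kolmogorov's estimate with a high moment gives

$$P_g\big(\operatorname{osc}_{[s,s+\delta]}X\ge\delta^{1/4}\big)\le C\delta^4. \tag{19}$$

Let the column be active, let $m(s)>-\infty$, and put $t=s+\delta$. A spike at a time $t'>s$ requires $F(t')\ge Y(s)>F(s)$. Suppose that $m<m(s)-\delta^{1/4}$ throughout $[t-\delta/2,t]$. Then spikes in that interval occur only on the event in (19), so their mean number is $O(\delta^2)$. For small $\delta$ this contradicts the positive rate.

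So $m(s_1)\ge m(s)-\delta^{1/4}$ for some $s_1\in[t-\delta/2,t]$. Repeating the argument from $s_1$ and using upper semicontinuity at $t$, we obtain

$$m(t)\ge m(s)-C(t-s)^{1/4}$$

whenever $t-s$ is below a fixed positive constant. As $m(0)=0$, the function $m$ is bounded and right-continuous, and it has left limits $m(t-)\le m(t)$.

Suppose that $m$ jumps by $\delta>0$ at $t$. Consider

$$\psi(s)=\sum_{g'}\kappa_{gg'}E_{g'}Y(s)=V_g(e^s-1).$$

By (5) and the Cauchy–Schwarz inequality, $|\sum_rc_r\psi(s_r)|^2\le C\operatorname{Var}\sum_rc_rX(s_r)$. So $\psi$ belongs to the Cameron–Martin space of $X$, which is contained in the support of its law [19].

For large $\xi$, the value of $m(s)-e^s+\xi\psi(s)$ at $s=t$ exceeds its supremum over $s<t$ by at least $\delta/2$. The event $\sup|X-\xi\psi|<\delta/8$ has positive probability. On this event,

$$F(t)\ge0>\sup_{s<t}F(s)$$

for all $u$ in an interval of length $\delta/4$. This interval lies below 1, because $F(0)=u-1$. The first spike therefore occurs exactly at $t$ with positive probability, contrary to (C). ∎

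*Proof of (b).* Inactive columns have $Y=0$. In active columns $F$ is continuous and $F(0)<0$, so at each spike

$$F(t_k)=\sum_{j<k}e^{t_j}. \tag{20}$$

Two spikes in an interval of length $\delta$ require $F$ to oscillate by at least 1. By (19), this has probability $O(\delta^4)$. Hence

$$E_{b\theta'}\big(Y(t+\delta)-Y(t)\big)^2=e^{2t}\rho_b\nu(\theta')\,\delta+O(\delta^2),$$

and (5) gives (18).

By (20) and monotonicity, a finite $t_k$ is strictly decreasing in $u$. The initial potentials of different trials are independent and have no atoms, so two trials almost surely share no spike time. Thus $\sum\Delta Y^l\Delta Y^{l'}\to0$ almost surely as the mesh tends to zero. This sum is at most $Y^l(T)Y^{l'}(T)$. Dominated convergence and (5) finish the proof. ∎

For (c) we must exclude persistent collective oscillations on the time scale $K^{-1/2}$. We use the fluid-limit method of queueing theory [20]. From now on, restrict $G$ and all vectors to the active columns, where $\nu>0$ and $f=G\nu$.

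A *fluid path* consists of Lipschitz functions $s,y_1,y_2,D_1,D_2$, with $s$ scalar and with $s,y_1,y_2$ nondecreasing. Writing $z=y_1-y_2$ and $D=(D_1,D_2)$, we require almost everywhere

$$\dot s+\sum_{a,\theta}\dot y_a(\theta)=1,\qquad \dot D_a=G(\dot y_2-\nu\dot s-\alpha_a\dot z),$$

$$\dot s=0\ \text{ where }\min D<0,\qquad \dot y_a(\theta)=0\ \text{ where }D_a(\theta)>\min(0,\min D).$$

Fluid paths are preserved by time shifts, by equal scaling of time and amplitude, and by locally uniform limits.

**Lemma 4.** *There is $R$ such that every fluid path on $[0,R]$ with $|D(0)|\le1$ has $|D(R)|\le1/4$.*

*Proof.* Put $\zeta=(D_1-D_2)/(\alpha_2-\alpha_1)$ and $v=D_a+\alpha_a\zeta$, which does not depend on $a$. Then $\dot\zeta=G\dot z$ and $\dot v=G(\dot y_2-\nu\dot s)$.

The function $y_1(\theta)$ grows only where $\zeta(\theta)\le0$, and $y_2(\theta)$ only where $\zeta(\theta)\ge0$. Hence $\zeta(\theta)\dot z(\theta)\le0$ for each $\theta$, and $\zeta\cdot G^{-1}\zeta$ is nonincreasing. In particular, $\alpha_2|\zeta|\le C_1$ if $|D(0)|\le1$.

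Subtract $C_1$ from each coordinate of $v$ to obtain $v'$. Then $v'(\theta)\le0$ where $y_2(\theta)$ grows, and $v'\ge-2C_1$ where $s$ grows. Consequently

$$\tfrac12\tfrac d{dt}\,v'\cdot G^{-1}v'\le-(v'\cdot\nu)\,\dot s,$$

which is nonpositive when $|v'|$ is large. So $D$ is bounded. By scaling, $|D(t)|\le C_0|D(0)|$ for every fluid path.

Suppose the lemma is false. By compactness there is a path on $[0,\infty)$ with $1/(4C_0)\le|D|\le C_0$. Taking a limit of its time shifts, we may also assume that $\zeta\cdot G^{-1}\zeta$ is constant. Then $\zeta(\theta)\dot z(\theta)=0$ for every $\theta$, almost everywhere. A Lipschitz function has zero derivative almost everywhere on its zero set, so $\dot z\cdot G\dot z=\dot z\cdot\dot\zeta=0$. Thus $z$ and $\zeta$ are constant.

Since $v$ is bounded, $y_a=\nu s+O(1)$. Hence $s$ and all $y_a(\theta)$ tend to infinity, which forces $\zeta=0$. Now $D_1=D_2=v$, and $v\ge0$ where $s$ grows. Therefore

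$$\tfrac12\tfrac d{dt}\,v\cdot G^{-1}v\le-(v\cdot\nu)\dot s\le-c\,\dot s .$$

This is impossible as $s\to\infty$. ∎

*Proof of (c).* Take a convergent subsequence of good records, as in Theorem 1, and fix $t_0>0$. In an inactive column, $x$ tends to $-(e^t-1)\sigma$ with $\sigma>0$. By (14), only active columns fire on $[t_0,T]$ when $N$ is large.

Put $D_a(\theta,t)=(m_{a\theta}(t)-M_{a\theta}(t))/I_a$. By (4) and Lemma 1, $\sup|D|=o(\sqrt N)$. We must show that $D\to0$ in measure.

Continuity of $m$ and property (i) give $m^N\le m+o(1)$ uniformly. By (11) and (20), $\liminf m^N(t_k^N)\ge m(t_k)$ almost surely for each finite $t_k$. The spike counts are uniformly integrable. So there is a sequence $\delta_N\to0$ such that

$$D_a(\theta,t-)+w(t)\ge-\delta_N$$

at every tick in every active group, while the left side is at most $\delta_N$ for the firing group at all but $o(N)$ exceptional spikes. It follows that

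$$\min D\ge-\delta_N\ \text{ at idle ticks},\qquad D_a(\theta)\le\min(0,\min D)+2\delta_N \tag{21}$$

just before each nonexceptional spike of group $(a,\theta)$.

Introduce the fast clock

$$\tau(t)=\sqrt K\Big(e^t+\sum_{a,\theta}y_a(\theta,t)\Big).$$

Its increase over one tick is $o(1)$. Call an increase of $\tau$ *irregular* if it comes from an exceptional spike, or from the passage of time in a tick interval that ends with a spike. By (3) and (13), the total irregular increase is $o(\sqrt N)$.

Fix $\delta>0$ and cut $[t_0,T]$ into consecutive windows. At the start of window $k$, set $r_k=\max(\delta,|D|)$. End the window when $\tau$ has increased by at least $Rr_k$, or at $T$. Uniformly in $k$, a window lasts a time $o(1)$, so $m$ changes by $o(1)$ in it. By (4), for large $N$ we have $|D|\le Cr_k$ throughout the window, with $C$ independent of $\delta$.

There is $c_0>0$ such that, for large $N$, every complete window with irregular increase at most $c_0r_k$ ends with $|D|\le r_k/2$. To see this, suppose there were counterexamples with $N\to\infty$ and $c_0\to0$. Use the increase of $\tau/r_k$ as time, and divide $D$ and the increments of $\sqrt Ke^t$ and $\sqrt Ky_a$ by $r_k$. By the Arzelà–Ascoli theorem, (4) and (21), a subsequence converges to a fluid path that violates Lemma 4.

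The windows with larger irregular increase have $\sum r_k=o(\sqrt N)$. Therefore $\Sigma=\sum_{r_k>\delta}r_k$ satisfies

$$\Sigma\le r_0+\Sigma/2+o(\sqrt N),$$

and so $\Sigma=o(\sqrt N)$. Since $\tau$ grows at rate at least $\sqrt K$, the windows with $r_k>\delta$ occupy a total time $o(1)$. In all other windows $|D|\le C\delta$. As $\delta$ and $t_0$ were arbitrary, (c) follows. ∎

## 5. Discussion

We have derived Gaussian input with self-consistent temporal correlations, together with the balance of the mean currents, from a network whose only randomness is its wiring and its initial state. Neither stability of the balanced state nor weak correlation between neurons was assumed. Because the result covers several trials on one network, it applies to the statistics of individual neurons that motivated [1]. For single-neuron tuning curves, that paper holds the static Gaussian fields fixed while the stimulus changes. Equation (5) with $l\ne l'$ gives the covariance across stimuli that the network produces.

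Rate equations of the form (7) were obtained earlier, by formal arguments, for spike-coding networks [21] and semi-balanced networks [22]. The rectangle property and the level-$q$ inequality are also standard. What is new, to our knowledge, is their use in Lemma 2, where exact orthogonality of the conditional laws replaces any comparison between nearby trajectories, and the resulting derivation for a noise-free balanced network.

Several questions remain. We have not shown that the mean field solution is unique. Under the assumptions of Theorem 2, the rates and the white-noise intensity have unique limits, but the full correlation functions are only shown to approach the solution set. For singular $W$, including the pure cosine, conditions (A)–(C) hold for every limit, but we have not shown that the mean input has cosine shape, and the higher harmonics of the rates are left open. The proofs also use the stated firing rule and a finite time interval. They do not cover exact continuous time, transmission delays, sparse graphs or the approach to a stationary state.

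## References

[1] Lerchner A, Sterner G, Hertz J and Ahmadi M 2004 Mean field theory for a balanced hypercolumn model of orientation selectivity in primary visual cortex, arXiv:q-bio/0403037

[2] van Vreeswijk C and Sompolinsky H 1998 *Neural Comput.* **10** 1321

[3] Brunel N 2000 *J. Comput. Neurosci.* **8** 183

[4] Hertz J, Richmond B and Nilsen K 2002 Anomalous response variability in a balanced cortical network model, arXiv:cond-mat/0202145

[5] Fulvi Mari C 2000 *Phys. Rev. Lett.* **85** 210

[6] Monteforte M and Wolf F 2012 *Phys. Rev. X* **2** 041007

[7] Ben Arous G and Guionnet A 1995 *Probab. Theory Relat. Fields* **102** 455

[8] Cabana T and Touboul J 2013 *J. Stat. Phys.* **153** 211

[9] Dembo A, Lubetzky E and Zeitouni O 2021 *Ann. Appl. Probab.* **31** 2864

[10] Delarue F, Inglis J, Rubenthaler S and Tanré E 2015 *Stochastic Process. Appl.* **125** 2451

[11] Song T 2026 Order-sensitive fast-synapse limits in sparse excitatory-inhibitory threshold-reset networks, arXiv:2608.16701

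[12] MacLaurin J and Vilanova P 2024 The hydrodynamic limit of neural networks with balanced excitation and inhibition, arXiv:2412.17273

[13] Quiñinao C and Touboul J 2025 Balanced dynamics in strongly coupled networks, arXiv:2501.11769

[14] Boerlin M, Machens C K and Denève S 2013 *PLoS Comput. Biol.* **9** e1003258

[15] Kushilevitz E and Nisan N 1997 *Communication Complexity* (Cambridge University Press)

[16] O'Donnell R 2014 *Analysis of Boolean Functions* (Cambridge University Press)

[17] Móricz F 1976 *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **35** 299

[18] Anulova S V 1980 *Theory Probab. Appl.* **25** 362

[19] Bogachev V I 1998 *Gaussian Measures* (American Mathematical Society)

[20] Dai J G 1995 *Ann. Appl. Probab.* **5** 49

[21] Barrett D G T, Denève S and Machens C K 2013 Firing rate predictions in optimal balanced networks, *Adv. Neural Inf. Process. Syst.* **26**

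[22] Baker C, Zhu V and Rosenbaum R 2020 *PLoS Comput. Biol.* **16** e1008192
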